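\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Universal annealing via landscape modification]{Universal annealing of dense Ising models via time-dependent landscape modification}
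\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Landscape modification runs a single-spin Markov chain on a non-decreasing function $g(\cH)$ of the Hamiltonian $\cH$. We show that annealing $g$ along one schedule equilibrates every dense Ising model in zero field, with couplings of arbitrary signs and at any fixed temperature.

The schedule is randomized and does not depend on the couplings. At each time it consists of a temperature and two energy thresholds. From a uniform start on $N$ spins, it brings Glauber dynamics within relative entropy $\eps N$ of the Gibbs measure in $O(N)$ updates. If the equilibrium phase is non-degenerate and unique up to symmetry, then $O(N\log N)$ updates give total variation distance $\eps$ from any start. Nothing is assumed about metastable states or about first-order transitions at other temperatures. The schedule grows a candidate phase out of thermal noise, converts its free energy into energy, and uses the thresholds to keep or discard it.

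Two lower bounds delimit the result. On a model in the same class, every time-independent modification is exponentially slow or exponentially biased. Once external fields are allowed, there is a model on which every schedule needs exponential time.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Simulated annealing is popular because it needs so little information. To sample from $\mu\propto e^{-\cH}$, it proposes one spin flip at a time and decides by looking at the two energies involved. Its general guarantees, however, require a time exponential in the highest energy barrier \citep{Haj88,HS88}. For a mean-field system of $N$ spins this time is exponential in $N$.

\emph{Landscape modification} uses the same information more freely. It replaces $\cH$ by $g(\cH)$ for a non-decreasing function $g$, so that the temperature may depend on the current energy. The idea goes back to \citet{FQG97} and was developed for spin systems by \citet{C20,C22}. \citet{CZ21} flatten the landscape above a threshold and let $g=g_t$ return to the identity over time. Their aim is a model-independent annealing algorithm that samples multimodal distributions rapidly. This paper asks whether there is a rich class of multimodal systems for which such an algorithm exists.

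The main obstacle is a first-order transition. The phase that dominates at the target temperature may be exponentially rare at higher temperatures. It is singled out by its free energy, and the chain sees only its energy. Tempering is fast for the Curie--Weiss model \citep{MZ03}, but it can be exponentially slow across a first-order transition \citep{BR16,WSH09}. Recent analyses of annealing follow a path along which the Gibbs measure changes gradually \citep{HMRW24}. For the mean-field Potts model, \citet{HJLWZ26} choose the path according to the side of the transition on which the target lies. Results on mixing within a phase \citep{LLP10,PS26} apply once the phase has been found. \citet{KLR22} sample all Ising models with couplings $|J_{ij}|\le K/N$, with or without fields, in time $N^{O(K^2)}$. Their algorithm is built from the spectral decomposition of $J$ and a grid on its leading eigenspace.

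We answer the question for dense Ising models in zero field. This class contains frustrated block models with first-order transitions, Hopfield networks with finitely many patterns, and dense \textsc{Max-Cut}. Our contributions are as follows.

\begin{itemize}
\item \textbf{One schedule equilibrates every model in the class.} The schedule depends only on $N$, $K$ and the accuracy $\eps$. It reaches relative entropy $\eps N$ in $O(N)$ spin updates (Theorem \ref{thm:main}). If the equilibrium phase is non-degenerate and unique up to symmetry, it reaches total variation distance $\eps$ in $O(N\log N)$ updates (Theorem \ref{thm:tv}). The temperature affects the constants, but not the power of $N$.
\item \textbf{Time dependence is necessary.} For a three-block model in the class, every fixed $g$ has an exponentially small spectral gap or gives exponentially small weight to the typical configurations of $\mu$ (Theorem \ref{thm:static}).
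\item \textbf{The zero-field assumption is necessary.} For a two-block model with fields, every schedule of non-decreasing modifications needs exponential time (Theorem \ref{thm:field}).
\end{itemize}

The last result also shows that Theorem 5.3 of \citet{CZ21} cannot hold as stated. Combined with the gap estimate in their Lemma 6.1, that theorem would give polynomial mixing for every Hamiltonian of polynomial range on $\{\pm1\}^N$. We use none of their estimates.

The proof rests on three observations. First, in zero field a thermal fluctuation of size $N^{-1/2}$ points towards any given phase with probability bounded below. A deep quench followed by \emph{heating} enlarges the fluctuation without distorting it. Second, a short temperature ramp changes the energy of this small copy of the phase by an amount that reveals its free energy. Third, an energy threshold can then compare the free energy with a bar. The schedule repeats this experiment while lowering the bar, and keeps the first candidate that passes. The chain has no memory other than its spins.

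Growing a solution from a small random seed is familiar from approximation schemes for dense problems \citep{AKK99}, especially the greedy algorithm of \citet{MS08}. The ramp is a form of thermodynamic integration \citep{K35}. To our knowledge, it is new that a single-spin chain can carry out such a search from energies alone. Our constants are enormous, so the result concerns what annealing can achieve and is not a practical recipe. It does not cover sparse graphs, and it does not give the relative weights of coexisting phases that are unrelated by symmetry.

Section \ref{sec:prelim} defines the models and the dynamics, and Section \ref{sec:ray} relates free energy to energy along a ray. Sections \ref{sec:static} and \ref{sec:dynamic} treat constant and time-dependent modifications. Section \ref{sec:apps} gives applications.

\subsection{Notations}
For $u,v\in\mathbb R^N$ we write $\overline u=\frac1N\sum_iu_i$, $\ip uv=\frac1N\sum_iu_iv_i$ and $\|u\|^2=\ip uu$. Scalar functions act on vectors coordinatewise, and error terms for vectors are measured in $\|\cdot\|$. Relative entropy is denoted by $\KL$ and generators by $\cL$. The positive constants $c,C$ may change from line to line. They never depend on $N$ or $J$.

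\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Dense Ising model in zero field]
For $K\ge1$, let $\cJ_N(K)$ be the set of symmetric $N\times N$ matrices $J$ with zero diagonal and $|J_{ij}|\le K/N$. For $J\in\cJ_N(K)$ put $\cE(u)=\ip u{Ju}$ and
\[
\cH(x)=-\frac N2\cE(x),\qquad \mu(x)=\frac{e^{-\cH(x)}}{Z},\qquad x\in\{\pm1\}^N .
\]
\end{definition}

The inverse temperature is absorbed into $J$. We often use the bounds $\|Ju\|\le\|Ju\|_\infty\le K\overline{|u|}\le K\|u\|$. For $z\in[-1,1]^N$, define the mean-field functional and the residual of the mean-field equation by
\[
F(z)=\tfrac12\cE(z)-\overline{I(z)},\qquad \rho(z)=\|z-\tanh(Jz)\|,
\]
where $I(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)\in[0,u^2]$. Thus $-F$ is the free energy per spin. Let $F^*=\max F\in[0,K/2]$. The configurations whose local fields are close to those of an almost optimal phase form the set
\[
\cA_\eps=\bigl\{x:\ \|J(x-z)\|\le\eps\text{ for some }z\in[-1,1]^N\text{ with }F(z)\ge F^*-\eps\bigr\}.
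\]
The next lemma is standard; compare \citet{CD16} and \citet{BM17}.

\begin{lemma}\label{lem:mf}
Fix $K$ and $\eps>0$. As $N\to\infty$, uniformly on $\cJ_N(K)$, we have $\log(2^{-N}Z)=NF^*+o(N)$ and $\mu(\cA_\eps)\to1$.
\end{lemma}

\begin{proof}
The Gibbs variational principle, applied to product measures, gives $\log(2^{-N}Z)\ge NF^*$. Let $\kappa>0$. At most $(4K/\kappa)^2$ eigenvalues of $J$ exceed $\kappa/4$ in modulus. Hence $\{\pm1\}^N$ splits into at most $C(K,\kappa)$ cells, on each of which $Jx$ has diameter at most $\kappa$. Let $z$ be the mean of $\mu$ conditioned on a cell. Subadditivity of entropy bounds the contribution of the cell to $2^{-N}Z$ by $e^{N(F(z)+\kappa)}$. This proves the first claim. For the second, take $\kappa=\eps/2$. Cells with $F(z)\ge F^*-\eps$ lie in $\cA_\eps$, and every other cell has mass at most $e^{-\eps N/2}$.
\end{proof}

\subsection{Glauber dynamics with landscape-modified Hamiltonian}

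\begin{definition}[Schedule and dynamics]
A \emph{schedule} is a family $(g_t)_{t\ge0}$ of non-decreasing functions on $\mathbb R$. In the associated Glauber dynamics $(X_t)$, each site is updated at rate one. If site $i$ is updated at time $t$ in configuration $x$, its new spin has mean
\begin{equation}\label{eq:mean}
a_i=\tanh\Bigl(\tfrac12\bigl[g_t(\cH(x^{i,-}))-g_t(\cH(x^{i,+}))\bigr]\Bigr),
\end{equation}
where $x^{i,\pm}$ is $x$ with spin $i$ set to $\pm1$. A \emph{randomized schedule} is drawn in advance, independently of the chain, and $\Law(X_t)$ is averaged over this draw.
\end{definition}

One unit of time corresponds to $N$ updates on average. For constant $g$, the chain is reversible with respect to $\mu_g\propto e^{-g(\cH)}$. Our schedule uses only \emph{clipped} modifications
\begin{equation}\label{eq:clip}
g(u)=\beta\min\{\max\{u,c^-\},c^+\},\qquad \beta\ge0,\quad -\infty\le c^-<c^+\le\infty .
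\end{equation}
The case $c^-=-\infty$ is the infinite-penalty limit of the modification of \citet{CZ21}.

\section{The free energy along a ray}\label{sec:ray}

For $z\in[-1,1]^N$ and $r\ge0$, define
\[
\phi_z(r)=\overline{\log\cosh(rJz)}-\frac{r^2}2\cE(z).
\]
The dynamics will be able to measure $\phi_z$ and $\phi_z'$. When $z$ solves the mean-field equation, the next lemma shows that $\phi_z$ peaks at $r=1$ with value $F(z)$. So a measurement at the wrong amplitude never overestimates $F(z)$.

\begin{lemma}\label{lem:ray}
Let $z\in[-1,1]^N$ and $0\le r\le r_{\max}$. With constants depending only on $K$ and $r_{\max}$:
\begin{enumerate}
\item $\rho(z)^2\le8K(F^*-F(z))$;
\item $\phi_z'(r)=r(1-r^2)k_z(r)+O(\rho(z))$, where $c\,\cE(z)^4\le k_z(r)\le C$;
\item $-C(1-r^2)^2-C\rho(z)\le\phi_z(r)-F(z)\le-c\,\cE(z)^4(1-r^2)^2+C\rho(z)$.
\end{enumerate}
In particular, taking $r=0$ gives $F(z)\ge-C\rho(z)$.
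\end{lemma}

\begin{proof}
Put $h=Jz$, $v=\tanh h-z$ and $\rho=\|v\|$. The quantity
\[
D=\phi_z(1)-F(z)=\overline{I(z)}-\ip hz+\overline{\log\cosh h}
\]
is the average relative entropy between spins of means $z_i$ and $\tanh h_i$. Pinsker's inequality and the $\chi^2$ bound give $\rho^2/2\le D\le\cosh^2(K)\rho^2$. By convexity of $I$, for $\theta\in[0,1]$,
\[
F(z+\theta v)-F(z)\ge\theta D-\theta^2K\rho^2/2 .
\]
Taking $\theta=1/(2K)$ proves (1).

The function $G(w)=\tanh(\sqrt w)/\sqrt w$ has a continuous, strictly negative derivative on $[0,\infty)$, and
\[
\phi_z'(r)=\ip h{\tanh(rh)}-r\ip hz=r\,\overline{h^2\bigl(G(r^2h^2)-G(h^2)\bigr)}+r\ip hv .
\]
The mean value theorem gives (2), because $\|h\|_\infty\le K$ and $\overline{h^4}\ge\|h\|^4\ge\cE(z)^4$. Integrating (2) from $1$ to $r$ and using $D=O(\rho)$ gives (3).
\end{proof}

\section{Constant modification $g_t=g$ for all $t\ge0$}\label{sec:static}

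A constant modification is useful if its chain mixes quickly and $\mu_g$ can be reweighted to $\mu$. \citet{CZ21} describe a tradeoff between these two demands. In our class they can be incompatible. Write $\mathrm{gap}(g)$ for the spectral gap of the chain.

\begin{theorem}[Every constant modification fails]\label{thm:static}
There are $K$ and $c>0$ such that, for all large $N$ divisible by $3$, some $J\in\cJ_N(K)$ and some set $\mathcal B$ with $\mu(\mathcal B)\ge1-e^{-cN}$ satisfy
\[
\mathrm{gap}(g)\,\mu_g(\mathcal B)\le e^{-cN}\qquad\text{for every non-decreasing }g .
\]
\end{theorem}

The proof finds a bottleneck common to all the measures $\mu_g$. It therefore also applies to simulated tempering, whose stationary spin marginal has this form.

\subsection{Proof of Theorem \ref{thm:static}}
Split the sites into three equal blocks with mean spins $m=(m_0,m_1,m_2)$. Up to an additive constant, let $\cH=-\Lambda Nq_\zeta(m)$, where
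\begin{equation}\label{eq:three}
q_\zeta(m)=2m_0^2+m_1^2+m_2^2+\zeta\,(m_0m_1+m_0m_2-2m_1m_2).
\end{equation}
Put $\mathcal I(m)=\sum_kI(m_k)$. Each attainable $m$ corresponds to $2^Ne^{-N\mathcal I(m)/3+O(\log N)}$ configurations. Define subsets of $[-1,1]^3$ by
\[
\mathcal D=\{\min(m_1,-m_2)\ge0.1\},\qquad \partial=\{\min(m_1,-m_2)=0.1\}.
\]
Say that $m$ is \emph{beaten} if some $m'$ has $q_\zeta(m')>q_\zeta(m)$ and $\mathcal I(m')<\mathcal I(m)$. The second condition can be relaxed to $\mathcal I(m')=\mathcal I(m)>0$, since $m'$ may then be shrunk slightly. We claim that every point of $\partial$ is beaten when $\zeta>0$ is small.

First let $\zeta=0$, and let $u(\beta)$ be the largest solution of $u=\tanh(\beta u)$. The maximizers of $\frac\beta2q_0-\mathcal I$ are $(\pm u(2\beta),\pm u(\beta),\pm u(\beta))$. As $\beta$ varies, their values of $\mathcal I$ fill $[0,3\log2)$. So every point of $\partial$ is beaten unless it has this form. The exceptions are $(\pm u(2\beta),0.1,-0.1)$ with $u(\beta)=0.1$, and here $u(2\beta)>u(2)>0.9$. They lie in the relatively open set
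\[
\mathcal O=\{m\in\partial:\ |m_0|>0.9,\ |m_1|<0.2,\ |m_2|<0.2\}.
\]
By compactness, all points of $\partial\setminus\mathcal O$ remain beaten for small $\zeta>0$. On $\mathcal O$, replacing each coordinate by its absolute value preserves $\mathcal I$ and raises $q_\zeta$ by at least $\zeta(0.18-0.08)$. This proves the claim. Fix such a $\zeta<1/2$.

By compactness again, all points in a neighbourhood of $\partial$ are beaten with a uniform margin in both inequalities. As $g$ is non-decreasing, this neighbourhood has $\mu_g$-mass at most $e^{-cN}$. Every flip that leaves $\mathcal D$ starts in it. Spin-flip symmetry gives $\mu_g(\mathcal D)=\mu_g(-\mathcal D)\le1/2$. Using the indicator of $\mathcal D$ as a test function, we get $\mathrm{gap}(g)\mu_g(\mathcal D)\le2Ne^{-cN}$.

Finally, the maximizers of $q_\zeta$ are the four corners with $m_1=-m_2$. Hence $\mathcal B=\mathcal D\cup(-\mathcal D)$ has $\mu(\mathcal B)\ge1-e^{-cN}$ when $\Lambda$ is a large constant. \qed

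\section{Time-dependent modification $(g_t)_{t\ge0}$}\label{sec:dynamic}

Our main result holds for every model in the class.

\begin{theorem}[Universal annealing]\label{thm:main}
For $K\ge1$ and $\eps\in(0,1)$ there are constants $T_0\le T$ and $N_0$ with the following property. For each $N\ge N_0$ there is a randomized schedule of clipped modifications, equal to the identity after time $T_0$, such that for every $J\in\cJ_N(K)$ the chain started from the uniform distribution satisfies
\begin{enumerate}
\item $\mP(X_{T_0}\in\cA_\eps)\ge1-\eps$;
\item $\KL(\Law(X_t)\,\|\,\mu)\le\eps N$ for all $t\ge T$.
\end{enumerate}
\end{theorem}

For total variation we need an assumption on the equilibrium phase. Let $\mathcal G$ be the group of signed permutation matrices that commute with $J$. It always contains the global spin flip.

\begin{assumption}[One non-degenerate phase up to symmetry]\label{as:phase}
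There are $\gamma>0$ and a maximizer $z^*$ of $F$ such that
\[
F(z)\le F^*-\gamma\min_{\pi\in\mathcal G}\|z-\pi z^*\|^2\qquad\text{for all }z\in[-1,1]^N .
\]
\end{assumption}

This concerns only the target temperature, and it allows $F$ to have other local maxima.

\begin{theorem}[Total variation mixing]\label{thm:tv}
For all $K,\gamma,\eps$ there is $C$ such that, for each large $N$, one randomized schedule of clipped modifications satisfies
\[
\|\Law(X_t)-\mu\|_{TV}\le\eps\qquad\text{for all }t\ge C\log N,
\]
for every initial configuration and every $J\in\cJ_N(K)$ that obeys Assumption \ref{as:phase} with this $\gamma$.
\end{theorem}

Neither theorem survives the addition of external fields.

\begin{theorem}[External fields defeat every schedule]\label{thm:field}
There are $K$ and $c>0$ such that, for all large $N$ divisible by $3$, there are $J\in\cJ_N(K)$, a field $v\in[0,K]^N$ and a set $\mathcal B$ with the following property. For $\cH(x)=-\frac N2\cE(x)-N\ip vx$ we have $\mu(\mathcal B)\ge1-e^{-cN}$, whereas every schedule satisfies
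\[
\mP(X_t\in\mathcal B\text{ for some }t\le e^{cN})\le e^{-cN}
\]
from the uniform start. The same holds for the Metropolis rule.
\end{theorem}

The schedule is defined in Section \ref{sec:schedule} and analysed in Sections \ref{sec:estimates} and \ref{sec:round}. The three theorems are proved in Sections \ref{sec:pfmain}--\ref{sec:pffield}.

\subsection{The schedule}\label{sec:schedule}
We use the \emph{clock} $s=\sqrt Ne^t$ and the rescaled configuration $Y_s=sX_t$. Since $\cE(Y_s)=-2s^2\cH(X_t)/N$, we may specify \eqref{eq:clip} by a \emph{gain} $B$, together with a \emph{floor} $P$ and a \emph{ceiling} $Q$ for $\cE(Y_s)$:
\[
\beta=sB,\qquad c^-=-\frac{NQ}{2s^2},\qquad c^+=-\frac{NP}{2s^2}.
\]
Unless stated otherwise, $B=0$, $P=-\infty$ and $Q=\infty$. A \emph{growth stage} has an \emph{age} $S$, which increases at the same rate as $s$, and its gain is $B=1/S$.

Put $b_0=\sqrt{\eps/2}$. We choose, in this order, a small $\delta$, a large integer $n$, a large $L$ and a large $N_0$. Set
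\[
A=\delta^{-2},\qquad \sigma_j=L^{4j},\qquad s_j=\sqrt N\sigma_j,\qquad R_*=L^5\sigma_n .
\]

\medskip\noindent\textbf{Round $j$}, for $1\le j\le n$, starts at clock $s_j$. Draw three independent uniform variables
\[
U\in[2,3],\qquad b\in[b_0,\sqrt K],\qquad f\in\Bigl[K\bigl(1-\tfrac jn\bigr),\,K\bigl(1-\tfrac{j-1}n\bigr)\Bigr].
\]
We call $f$ the \emph{bar}. Put $S_1=L^U\sigma_j$ and $R=2\sqrt KS_1$. The round has three consecutive stages.
\begin{enumerate}
\item[(a)] \emph{Grow.} Run a growth stage from age $A\sigma_j$ to age $4R/b_0$. Impose the ceiling $R^2$ from age $S_1$ on.
\item[(b)] \emph{Weigh.} For a clock duration $\delta^2Rb$, raise the gain linearly from $0$ to $b/R$.
\item[(c)] \emph{Select.} Run a growth stage from age $R/b$ to age $4R_*/b_0$, with floor $P=R^2(1+\delta^2(2f+b^2))$ and ceiling $R_*^2$.
\end{enumerate}
These durations do not depend on $N$, so for large $N$ the round ends before clock $2s_j$.

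\medskip\noindent\textbf{The release} is a growth stage from clock $2s_n$ to clock $Ls_n$. Put
\[
\Delta=\delta^{1/4},\qquad \ell=\Bigl\lceil\frac2{b_0\Delta}\Bigr\rceil,\qquad \lambda_k=\frac1{2\sqrt K}+k\Delta,\qquad \tau_k=\delta^{\ell-k}.
\]
The initial age is $\lambda_0R_*$. For $0\le k<\ell$, there is no floor during \emph{window} $k$, where $S/R_*\in[\lambda_k,\lambda_k+\tau_k]$. From the end of this window to age $\lambda_{k+1}R_*$, the floor is $P_k=R_*^2(1+2\tau_k/\lambda_k)$. After age $\lambda_\ell R_*$ there is no floor.

The release ends at time $T_0=(4n+1)\log L$. From then on $g_t$ is the identity.

\medskip
Until the end of the proof of Theorem \ref{thm:main}(1), the constants in $c$, $C$ and $O(\cdot)$ depend only on $K$ and $\eps$. Terms $o(\cdot)$ refer to $L\to\infty$ with $\delta$ and $n$ fixed. They have deterministic bounds that are uniform in $J$ and in $N\ge N_0$. Lemma \ref{lem:ray} is used with $r_{\max}=4\sqrt K/b_0$.

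\subsection{Three estimates}\label{sec:estimates}
The drift of $X_t$ is $a-X_t$, with $a$ given by \eqref{eq:mean}. Therefore
\[
Y=M+\Xi,\qquad M_s=\int_{\sqrt N}^sa\,ds',
\]
where $\Xi$ is a martingale. We measure the noise by $\eta\ge0$, where
\[
\eta_s^2=\|J\Xi_s\|^2+|\cE(\Xi_s)|+4Ks^2/N .
\]

\begin{lemma}[Noise]\label{lem:noise}
For any predictable choice of the means $a$, and for $s\le s'$,
\[
\E\Bigl[\sup_{[s,s']}\eta^2\ \Big|\ \text{the past at clock }s\Bigr]\le C\bigl(\eta_s^2+s'^2/N\bigr).
\]
For the uniform start, $\E\eta_{\sqrt N}^2\le C$.
\end{lemma}

\begin{proof}
Each $\Xi_i$ has jumps of size $2s$, at rate at most $1/s$ per unit of clock. Its predictable quadratic variation thus grows at rate at most $4s$. Different coordinates never jump together. Hence, conditionally on the past,
\[
\E\|J\Xi_{s'}\|^2\le\|J\Xi_s\|^2+2K^2s'^2/N .
\]
As $J$ has zero diagonal, $\cE(\Xi)$ is also a martingale, with $d\cE(\Xi)=2\ip{J\Xi_-}{d\Xi}$. Its predictable quadratic variation grows at rate at most $16s\|J\Xi\|^2/N$. Doob's $L^2$ inequality for these two martingales gives the first claim. Initially $\Xi=\sqrt NX_0$, so $\E\|J\Xi\|^2\le K^2$ and $\E\,\cE(\Xi)^2\le2K^2$.
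\end{proof}

Since $\cH(x^{i,-})-\cH(x^{i,+})=2(Jx)_i$, a clipped modification gives
\begin{equation}\label{eq:theta}
a_i=\tanh\bigl(\theta_iB(JY)_i\bigr),\qquad\theta_i\in[0,1].
\end{equation}
A flip changes $\cE(Y)$ by at most $4Ks^2/N$. So both values of $\cE(Y)$ compared in an update lie within
\[
\omega=2\|M\|\eta+\eta^2
\]
of $\cE(M)$. If $P+\omega<\cE(M)<Q-\omega$, then all $\theta_i$ equal $1$, and we call the chain \emph{active}. If $\cE(M)<P-\omega$ or $\cE(M)>Q+\omega$, then $a=0$ and $M$ does not move, and we call the chain \emph{idle}.

Within a growth stage we index $M$ by the age. If $z=\tanh(Jz)$, then $M_S=Sz$ solves the noiseless equation $dM/dS=\tanh(JM/S)$. This is the reason for the gain $1/S$, and the next lemma is a robust version of it.

\begin{lemma}[Growth]\label{lem:grow}
Consider an interval of ages starting at $S_0$ on which the chain is active. Let $z_0\in[-1,1]^N$ and $D=M_{S_0}-S_0z_0$. Suppose that $\|D\|\le\kappa S_0$ and that $\eta\le\kappa S_0$ throughout. Then $z_S=(M_S-D)/S$ lies in $[-1,1]^N$, and for $S\le S'$ in the interval,
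\begin{align}
F(z_{S'})&\ge F(z_S)+\frac14\int_S^{S'}\rho(z_v)^2\,\frac{dv}v-2K^2\kappa^2,\label{eq:lyap}\\
\|z_{S'}-z_S\|&\le(S'/S)^{2K}\bigl(\rho(z_S)+2K\kappa\bigr).\label{eq:gron}
\end{align}
\end{lemma}

\begin{proof}
Let a dot denote the derivative in $\log S$. Then
\[
\dot z=\tanh(Jz+w)-z,\qquad w=J(D+\Xi)/S,\qquad\|w\|\le2K\kappa S_0/S .
\]
So $z_S\in(-1,1)^N$ for $S>S_0$, and $\|\dot z\|$ differs from $\rho(z)$ by at most $\|w\|$. Since $\tanh$ is increasing and $1$-Lipschitz,
\[
\dot F=\ip{Jz+w-\operatorname{artanh}z}{\dot z}-\ip w{\dot z}\ge\tfrac12\|\dot z\|^2-\tfrac12\|w\|^2\ge\tfrac14\rho(z)^2-\|w\|^2 .
\]
Integration gives \eqref{eq:lyap}. The function $\rho$ is $2K$-Lipschitz, so Gronwall's inequality gives \eqref{eq:gron}.
\end{proof}

The third estimate says that $M$ cannot move without raising $\cE(M)$. A ceiling therefore stops a growing phase without distorting it.

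\begin{lemma}[Stopping at a ceiling]\label{lem:stop}
In any growth stage,
\begin{equation}\label{eq:diss}
\frac12\frac{d}{dS}\cE(M)\ge S\|a\|^2-\eta .
\end{equation}
Suppose that on an interval of ages in $(0,CR']$ the ceiling is $R'^2$, $\|M\|=O(R')$ and $\eta=o(R')$. If initially $\cE(M)\ge(1-o(1))R'^2$, then $M$ moves by $o(R')$ during the interval.
\end{lemma}

\begin{proof}
By \eqref{eq:theta}, $a_i(JY)_i\ge Sa_i^2$. Since $\frac12\frac d{dS}\cE(M)=\ip{JY}a-\ip{J\Xi}a$, this gives \eqref{eq:diss}. For the second claim, $\omega=o(R'^2)$, and the chain is idle above $R'^2+\omega$. So $\cE(M)$ increases by at most $o(R'^2)$, and \eqref{eq:diss} gives $\int S\|a\|^2dS=o(R'^2)$. For every small fixed $\kappa>0$, the bound $\|a\|\le1$ and the Cauchy--Schwarz inequality give
\[
\int\|a\|\,dS\le\kappa R'+o(R')\sqrt{\log(C/\kappa)}.\qedhere
\]
\end{proof}

\subsection{Analysis of one round}\label{sec:round}
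Assume in this subsection that $F^*\ge b_0^2$. As $\cE(z)\ge2F(z)$ and $\delta$ is small,
\begin{equation}\label{eq:energy}
F(z)\ge F^*-C\delta\quad\text{implies}\quad b_0^2\le\cE(z)\le K .
\end{equation}
At clock $2s_j$, we call the chain \emph{blank} if $\|M\|\le\sigma_{j+1}$ and $\eta\le\sigma_{j+1}$. We call it \emph{stored} if, for some $z\in[-1,1]^N$,
\begin{equation}\label{eq:stored}
M=R_*\,\cE(z)^{-1/2}z+o(R_*),\qquad F(z)\ge F^*-C\delta .
\end{equation}

\begin{lemma}\label{lem:round}
Suppose that the whole range of the bar in round $j$ lies in $[F^*-2\delta,\infty)$. Condition on a past for which the chain is blank at clock $2s_{j-1}$.
\begin{enumerate}
\item With probability $1-o(1)$, the chain is blank or stored at clock $2s_j$.
\item If the range of the bar lies in $[F^*-2\delta,F^*-\delta]$, then for large $L$ the chain is blank at clock $2s_j$ with probability at most $1-p$, where $p>0$ depends only on $K$ and $\delta$.
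\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_j$, and let $M^\circ$ be the value of $M$ at clock $2s_{j-1}$. By Lemma \ref{lem:noise}, we may assume that $\eta\le L\sigma\le R/L$ until clock $2s_j$.

\emph{Stage (a).} The vector $z_S=(M_S-M^\circ)/S$ lies in $[-1,1]^N$. Up to age $S_1$, the chain agrees with an auxiliary chain that runs without a ceiling until age $L^3\sigma$ and is independent of $U$. Apply Lemmas \ref{lem:noise} and \ref{lem:grow} to that chain, with $S_0=L^2\sigma$ and $\kappa=1/L$. Since $F$ is bounded, with probability $1-o(1)$,
\[
\int_{L^2\sigma}^{L^3\sigma}\rho(z_S)^2\,\frac{dS}S\le C .
\]
The variable $\log S_1$ is uniform on an interval of length $\log L$. So with probability $1-o(1)$, the candidate $z=z_{S_1}$ satisfies $\rho(z)\le(\log L)^{-1/4}$. Put $h=Jz$ and $e=\cE(z)$.

At age $S_1$ we have $\cE(M)\le R^2/3$, and in the rest of the stage the age grows by a bounded factor. By \eqref{eq:gron}, $M_S=Sz+o(R)$ until the stage ends or $\cE(M)$ comes within $\omega=o(R^2)$ of the ceiling. In the second case Lemma \ref{lem:stop} applies from then on. So at the end of the stage,
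\begin{equation}\label{eq:parked}
M=\lambda Rz+o(R),\qquad0<\lambda\le4/b_0,\qquad\lambda^2e\le1+o(1).
\end{equation}
If $e\ge b_0^2$, the ceiling is reached, and $\lambda^2e=1+o(1)$.

\emph{Stage (b).} After a clock duration $\delta^2Ru$, the gain is $u/R$. Throughout the stage $M=R(\lambda z+O(\delta^2))$, and so
\[
\frac d{du}\cE(M)=2\delta^2R^2\bigl(\lambda\ip h{\tanh(u\lambda h)}+O(\delta^2)\bigr).
\]
The main term in the bracket integrates over $[0,b]$ to $\overline{\log\cosh(b\lambda h)}$. Hence, at the end of the stage,
\begin{equation}\label{eq:score}
\frac{\cE(M)-P}{2\delta^2R^2}=\phi_z(b\lambda)-f+\frac{(\lambda^2e-1)(\delta^{-2}+b^2)}2+O(\delta^2).
\end{equation}
The bar has not influenced the chain so far, and $P/R^2$ is conditionally uniform on an interval of length $2\delta^2K/n$. So $|\cE(M)-P|>L^{-1/4}R^2$ with probability $1-o(1)$.

\emph{Stage (c), starting below the floor.} Here $\omega=O(R^2/L)$, so the chain stays idle. Then $\|M\|\le CL^3\sigma$ at clock $2s_j$, and the chain is blank.

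\emph{Stage (c), starting above the floor.} By \eqref{eq:parked} and \eqref{eq:score}, $\phi_z(b\lambda)\ge F^*-2\delta-O(\delta^2)$. Lemma \ref{lem:ray}(3) first gives $F(z)\ge F^*-3\delta$. Together with \eqref{eq:energy}, it then gives $|b\lambda-1|\le C\sqrt\delta$. So at the initial age $S_0=R/b$ we have $\|M-S_0z\|\le C\sqrt\delta\,S_0$. As long as the chain stays active, Lemma \ref{lem:grow} provides $z'_S\in[-1,1]^N$ with
\begin{equation}\label{eq:promote}
M_S=Sz'_S+O(R),\qquad F(z'_S)\ge F^*-C\delta .
\end{equation}

We check that the floor never interferes. We have $\omega\le CSR/L$, and by \eqref{eq:diss} the value of $\cE(M)$ drops by at most $2SR/L$ up to age $S$. For $S\le\sqrt LR$, both terms are $o(L^{-1/4}R^2)$. For larger $S$, \eqref{eq:energy} and \eqref{eq:promote} give $\cE(M)\ge b_0^2S^2/2$, which exceeds $2(P+\omega)$. So the chain is active until $\cE(M)$ comes within $o(R_*^2)$ of the ceiling. This happens before age $4R_*/b_0$. At that moment \eqref{eq:promote} implies \eqref{eq:stored}, because $R=o(R_*)$. By Lemma \ref{lem:stop}, the chain is still stored at clock $2s_j$. This proves (1).

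\emph{Proof of (2).} Let $z^*$ maximize $F$. Define a law $\widetilde\mP$ under which the updates during the clock interval $[s_j/2,s_j]$ have means $2Az^*/\sqrt N$ instead of $0$. This interval lasts $\log2$ units of time, so
\[
\KL(\widetilde\mP\,\|\,\mP)\le\log2\sum_iI\bigl(2Az_i^*/\sqrt N\bigr)\le4A^2 .
\]
Under $\widetilde\mP$, define $M$ and $\Xi$ using the new means. Stage (a) then starts from $z_{A\sigma}=z^*$ instead of $0$, and the analysis above applies unchanged.

By Lemma \ref{lem:noise}, with probability at least $1-C\delta^2\ge1/2$ we have $\eta\le\sigma/\delta$ up to age $S_1$. In that case Lemma \ref{lem:grow}, with $S_0=A\sigma$ and $\kappa=\delta$, gives $F(z)\ge F^*-C\delta^2$. The variable $b$ is independent of all this. By \eqref{eq:energy}, we have $|b-\sqrt e|\le\delta$ with conditional probability at least $\delta/\sqrt K$. Then $b\lambda=1+O(\delta)$, and Lemma \ref{lem:ray}(3) bounds \eqref{eq:score} below by $F^*-f-C\delta^2\ge\delta/2$. So the chain starts stage (c) above the floor and is stored.

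It follows that the event $\mathcal S=\{\cE(Y_{2s_j})\ge R_*^2/2\}$ has $\widetilde\mP(\mathcal S)\ge\delta/(3\sqrt K)$. This event depends only on the spins. The entropy inequality
\[
\widetilde\mP(\mathcal S)\log\frac1{\mP(\mathcal S)}\le\KL(\widetilde\mP\,\|\,\mP)+\log2
\]
gives $\mP(\mathcal S)\ge p:=\exp(-3\sqrt K(4A^2+1)/\delta)$. A blank chain has $\cE(Y)=O(\sigma_{j+1}^2)=o(R_*^2)$, so the chain is not blank on $\mathcal S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
We first prove item (1). By Lemma \ref{lem:noise}, with probability $1-o(1)$ we have $\eta\le L^2\sigma_n=o(R_*)$ up to time $T_0$. In the first two steps, assume $F^*\ge b_0^2$.

\emph{Step 1: the search succeeds.} The chain is blank at clock $2s_0$ with probability $1-o(1)$. At least $\delta n/K-2$ rounds satisfy the hypothesis of Lemma \ref{lem:round}(2), and part (1) of that lemma applies to these and to all earlier rounds. Choose $n$ so that $(1-p)^{\delta n/K-2}\le\eps/2$. Then the chain is stored after some round with probability at least $1-\eps/2-o(1)$.

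A stored chain remains stored, with the same $z$. Indeed, stages (a) and (b) of a later round have clock duration $o(R_*)$, and stage (c) moves $M$ by $o(R_*)$ by Lemma \ref{lem:stop}. There are at most $n$ later rounds. So the release starts from
\[
M=\lambda R_*z+o(R_*),\qquad\lambda=\cE(z)^{-1/2}\in[K^{-1/2},b_0^{-1}],\qquad F(z)\ge F^*-C\delta .
\]

\emph{Step 2: the release happens at the right age.} To follow the ray of $z$, growth must resume near age $\lambda R_*$. The schedule does not know $\lambda$, and the windows serve to detect it. By Lemma \ref{lem:ray}(1), $\rho(z)=O(\sqrt\delta)$.Suppose that $\|M-\lambda R_*z\|\le\kappa R_*$ at the start of window $k$, where $\delta\le\kappa\le1$. Inside the window, $\frac d{dS}\cE(M)=2\ip{JM}{\tanh(JY/S)}$. Since $\lambda^2\cE(z)=1$, the window raises $\cE(M)$ by
\begin{equation}\label{eq:window}
2\tau_kR_*^2\Bigl(\frac1{\lambda_k}+\lambda\,\phi_z'(\lambda/\lambda_k)+O(\kappa)\Bigr).
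\end{equation}
By Lemma \ref{lem:ray}(2), the middle term is at most $-c\Delta$ if $\lambda_k\le\lambda-\Delta$, and at least $c\Delta$ if $\lambda_k\ge\lambda+\Delta$.

Let $\lambda_k\le\lambda-\Delta$, and suppose inductively that in the release $M$ has so far moved only during windows. It has then moved by at most $2\delta\tau_kR_*$ before window $k$, so $\cE(M)=R_*^2(1+O(\delta\tau_k))$ at the start of this window. By \eqref{eq:window}, at its end $\cE(M)\le P_k-c\Delta\tau_kR_*^2$. As $\omega=o(R_*^2)$, the chain is idle until the next window, and the induction continues.

Now let $k$ be the first index with $\lambda_k\ge\lambda+\Delta$. Then $k<\ell$. Put $S_0=\lambda_{k+1}R_*$. The previous paragraph and the bound $\|a\|\le1$ give
\begin{equation}\label{eq:released}
\|M_{S_0}-S_0z\|\le C\Delta S_0 .
\end{equation}
We claim that $\cE(M_{S_0})\ge(1+\delta^{3/4})R_*^2$. Suppose not. Then \eqref{eq:diss} and the Cauchy--Schwarz inequality show that $M$ has stayed within $C\delta^{3/8}R_*$ of $\lambda R_*z$ up to age $S_0$. Also, by \eqref{eq:diss}, $\cE(M)$ never drops by more than $o(R_*^2)$ before age $\lambda_\ell R_*$. As $\delta^{3/8}$ is much smaller than $\Delta$, \eqref{eq:window} shows that window $k$ ends with $\cE(M)\ge P_k+c\Delta\tau_kR_*^2$. The chain is therefore active from age $\lambda_kR_*$ to age $S_0$. On this interval $\cE(M)$ grows at rate $2R_*(1/\lambda+O(\Delta))$, so it gains at least $c\Delta R_*^2$. This is a contradiction, and the claim follows.

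All floors are at most $(1+C\delta)R_*^2$, so the chain is active after age $S_0$. By \eqref{eq:released} and Lemma \ref{lem:grow}, at the final age $S$ there is $z_S\in[-1,1]^N$ with
\[
M_S=Sz_S+O(R_*),\qquad F(z_S)\ge F^*-C\sqrt\delta\ge F^*-\eps,
\]
provided $\delta$ is small. At time $T_0$ we have $X_{T_0}=(M+\Xi)/s$ and $S/s=1-O(1/L)$. Hence $\|J(X_{T_0}-z_S)\|=o(1)$, and $X_{T_0}\in\cA_\eps$.

\emph{Step 3: the case $F^*<b_0^2=\eps/2$.} Whatever happens in the rounds, $\|M\|\le CnR_*$ at age $\lambda_\ell R_*$ of the release. Apply Lemma \ref{lem:grow} with $S_0=LR_*$, $D=M_{\lambda_\ell R_*}$ and $\kappa=o(1)$. By \eqref{eq:lyap}, $\rho(z_S)=o(1)$ at some age $S\le L^2R_*$. At that age $F(z_S)\ge-o(1)$ by Lemma \ref{lem:ray}, and this persists by \eqref{eq:lyap}. So $F(z_S)\ge F^*-\eps$ at the final age, and again $X_{T_0}\in\cA_\eps$. Taking $L$ large proves item (1).

\medskip
For item (2), use the schedule of item (1) with a smaller accuracy $\eps'$. Fix $t$ so large that $|F(z')-F(z)|\le\eps/4$ whenever $\|z'-z\|_\infty\le2e^{-t}$. Run the unmodified chain $X$ for time $t$ from $x\in\cA_{\eps'}$, with associated vector $z$. Let $X'$ start from $x$ and resample spin $i$ with mean $z_i$. Couple the chains by using the same update times and the same uniform variables.

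The law of $X'_t$ is a product measure with mean $z+e^{-t}(x-z)$. By Lemma \ref{lem:mf}, for large $N$,
\[
\KL(\Law(X'_t)\,\|\,\mu)\le(2\eps'+\eps/4)N .
\]
At all times, $\E\|J(X'-z)\|\le\eps'+K/\sqrt N$. The expected fraction $u$ of disagreements therefore has derivative at most $Ku+\rho(z)+\eps'+K/\sqrt N$. Hence
\[
u(t)\le e^{Kt}\bigl(\sqrt{8K\eps'}+\eps'+K/\sqrt N\bigr).
\]
The mean energies of $X_t$ and $X'_t$ differ by at most $2KNu(t)$. Their entropies differ by at most $N$ times the binary entropy of $u(t)$. So $\KL(\Law(X_t)\,\|\,\mu)\le\eps N/2$ for small $\eps'$ and large $N$.

Every law has relative entropy at most $(K+\log2)N$ with respect to $\mu$. By convexity, item (2) holds at time $T=T_0+t$ once $\eps'(K+\log2)\le\eps/2$. Relative entropy does not increase afterwards. \qed

\subsection{Proof of Theorem \ref{thm:tv}}\label{sec:pftv}
Take $g_t=0$ for a time $\log(2N/\eps)$. The law is then within $\eps/2$ of uniform, so it suffices to reach accuracy $\eps/2$ from the uniform start. Next run the schedule of Theorem \ref{thm:main} with a small accuracy $\eps'$. It remains to show that the unmodified chain mixes within the equilibrium phase. Below, constants depend only on $K$ and $\gamma$.

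By Lemma \ref{lem:ray}(1), $z^*=\tanh h^*$ with $h^*=Jz^*$. Let $\Gamma$ be the diagonal matrix with entries $1-(z_i^*)^2\in[\cosh^{-2}K,1]$. Assumption \ref{as:phase} bounds the Hessian of $F$ at $z^*$:
\[
\ip v{Jv}-\ip v{\Gamma^{-1}v}\le-2\gamma\|v\|^2 .
\]
Let $h,h'$ lie within distance $r_0$ of $h^*$, and put $d=h-h'$. Then $\tanh h-\tanh h'=\Gamma d+w$ with $\overline{|w|}\le2r_0\|d\|$. Taking $v=\Gamma d$ and a small constant $r_0$, we obtain
\begin{equation}\label{eq:contract}
\ip{\Gamma d}{-d+J(\tanh h-\tanh h')}\le-2\gamma\|\Gamma d\|^2+2Kr_0\|d\|^2\le-c\|d\|^2 .
\end{equation}

Let $\mathcal U(r)=\{x:\|Jx-h^*\|\le r\}$. Apply \eqref{eq:contract} with $h=Jx$ and $h'=h^*$. A flip moves $Jx$ by at most $2K/N$, so $\cL\ip d{\Gamma d}\le C/N$ on $\mathcal U(r_0)$. By optional stopping, a chain started in $\mathcal U(r_1)$, with $r_1\le r_0$, leaves $\mathcal U(r_0)$ before time $t$ with probability at most $C(r_1^2+t/N)$.

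Couple two chains $X,X'$ started in $\mathcal U(r_1)$ by common update times and uniform variables. Let $D$ be their number of disagreements. Put $d=J(X-X')$ and $W=N^2\ip d{\Gamma d}$. The vector $X-X'$ changes at rate at most $D+N\|d\|$, and each change moves $Nd$ by at most $4K$. So while both chains are in $\mathcal U(r_0)$, \eqref{eq:contract} gives
\[
\cL D\le-D+C\sqrt W,\qquad\cL W\le-cW+C(D+\sqrt W).
\]
For a large constant $C_1$, the function $V=W+C_1D$ then satisfies $\cL V\le-cV+C$.

To remove the additive constant, note that $D$ increases at rate at most $KD$ and decreases at rate at least $c_1D$, where $c_1=1-\tanh K$. With $\chi=c_1/(2K)$, this gives
\[
\cL(1-\chi^D)\le-\tfrac12c_1(1-\chi)D\chi^{D-1}.
\]
Choose $D_0$ so that $\cL V\le-cV/2$ for $D\ge D_0$. If $C_2$ is large, the term $C_2(1-\chi^D)$ cancels the additive constant for $1\le D<D_0$. Thus $V'=V+C_2(1-\chi^D)$ satisfies $\cL V'\le-cV'$, with a smaller $c$. Initially $V'\le CN^2$, so
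\begin{equation}\label{eq:couple}
\mP(X_t\ne X'_t)\le CN^2e^{-ct}+C(r_1^2+t/N).
\end{equation}

By Assumption \ref{as:phase}, each $x\in\cA_{\eps'}$ has an image under $\mathcal G$ in $\mathcal U(r_1)$, where $r_1=\eps'+K\sqrt{\eps'/\gamma}$. The dynamics commutes with $\mathcal G$, and both $\Law(X_{T_0})$ and $\mu$ are $\mathcal G$-invariant. We may therefore average \eqref{eq:couple} over $\mathcal G$, which yields
\[
\|\Law(X_{T_0+t})-\mu\|_{TV}\le\eps'+\mu(\cA_{\eps'}^c)+CN^2e^{-ct}+C(r_1^2+t/N).
\]
Take $t=(3/c)\log N$ and $\eps'$ small, and apply Lemma \ref{lem:mf}. The distance does not increase afterwards. \qed

\subsection{Proof of Theorem \ref{thm:field}}\label{sec:pffield}
As in \citet{SH88}, we find a drift that is unfavourable under every schedule. Take blocks of sizes $N/3$ and $2N/3$ with mean spins $m_1$ and $m_2$. Up to an additive constant, let
\[
\cH=-\Lambda N\bigl(y^2+m_1+\tfrac43m_2\bigr),\qquad y=\tfrac43m_1-\tfrac23m_2 .
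\]
The bracket is convex, and its unique maximum is at $(-1,1)$. For a large constant $\Lambda$, the set $\mathcal B=\{m_1\le-1/2\}$ therefore has $\mu(\mathcal B)\ge1-e^{-cN}$.

Put $V_1=-m_1$ and $V_2=m_2-m_1$, and suppose that both are at most $0.06$. Then $y=-\frac23(V_1+V_2)\ge-0.08$. Up to $O(1/N)$, the local fields in the two blocks are $h_1=\Lambda(3+8y)$ and $h_2=\Lambda(2-2y)$. Hence $h_1\ge\max(0,h_2)+0.2\Lambda$.

Let $p_k$ and $q_k$ be the rates at which a minus spin and a plus spin of block $k$ flip. Under either update rule, the rate of a flip is non-increasing in the energy after the flip, and it is at least $1/2$ if the energy decreases. So
\[
p_1\ge\max(\tfrac12,q_1,p_2),\qquad q_1\le q_2 .
\]
The drift of $m_k$ is $(1-m_k)p_k-(1+m_k)q_k$. It follows that the drift of $V_k$ is at most $-(p_1+q_1)V_k$, for $k=1,2$. This is at most $-0.015$ when $V_k\ge0.03$.

The jumps of $V_k$ have size at most $6/N$ and total rate at most $N$. For a small constant $c$, we thus have $\cL e^{cNV_k}\le0$ when $V_k\ge0.03$, and $\cL e^{cNV_k}\le CNe^{0.03cN}$ otherwise. By optional stopping, if $V_1,V_2\le0.03$ initially, then one of them exceeds $0.06$ before time $t$ with probability at most $C(1+Nt)e^{-0.03cN}$. The uniform start satisfies this initial condition except with exponentially small probability, and $V_1\ge1/2$ on $\mathcal B$. \qed

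\section{Applications}\label{sec:apps}

\subsection{Block models with first-order transitions}
Split the sites into $k$ equal blocks, and let $W$ be a symmetric $k\times k$ matrix. For distinct sites $i,j$ in blocks $a,b$, let $J_{ij}=W_{ab}/N$. Define
\[
F_W(u)=\frac{u^{\mathsf T}Wu}{2k^2}-\frac1k\sum_aI(u_a),\qquad u\in[-1,1]^k .
\]

\begin{corollary}
Suppose that the maximizers of $F_W$ have negative definite Hessians and form one orbit under the signed permutations that commute with $W$. Then the schedule of Theorem \ref{thm:tv} samples $\mu$ to any fixed total variation accuracy in $O(N\log N)$ updates. For large $\Lambda$, this includes the model \eqref{eq:three}, on which every constant modification fails.
\end{corollary}

\begin{proof}
Let $\widehat z$ be obtained from $z$ by averaging over each block. The zero diagonal contributes only single-site quadratic terms with coefficients $O(1/N)$. Since $I''\ge1$, we get $F(z)\le F(\widehat z)-\frac14\|z-\widehat z\|^2$ for large $N$. On block-constant vectors, $F$ is $F_W$ plus a quadratic form of size $O(1/N)$ with the same symmetries. Such a perturbation preserves a single orbit of non-degenerate maximizers. So Assumption \ref{as:phase} holds with $\gamma$ independent of $N$.

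For \eqref{eq:three}, the maximizers approach the four corners with $m_1=-m_2$ as $\Lambda\to\infty$. These corners form one orbit under the spin flip and the exchange of blocks $1$ and $2$. The mean-field equation places each maximizer within $e^{-c\Lambda}$ of a corner. In that region $I''\ge e^{c\Lambda}/2$, so $F_W$ has negative definite Hessian there. Hence there is exactly one maximizer near each of the four corners.
\end{proof}

\subsection{Hopfield networks}
For arbitrary patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$, let $J_{ij}=\frac\beta N\sum_l\xi_i^l\xi_j^l$ for $i\ne j$. Theorem \ref{thm:main} applies with $K=\max(1,\beta p)$. So for fixed $\beta$ and $p$, one schedule reaches relative entropy $\eps N$ in $O(N)$ updates for all choices of patterns, whatever spurious memories they create.

\subsection{Dense \textsc{Max-Cut}}
For a graph on $N$ vertices with edge set $E$, let $J$ be $-K/N$ times its adjacency matrix. Then $\cH(x)=\frac KN(|E|-2\,\mathrm{cut}(x))$. Every law $\nu$ satisfies
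\[
\E_\nu\cH\le\min\cH+N\log2+\KL(\nu\,\|\,\mu).
\]
Theorem \ref{thm:main} therefore gives $\E\,\mathrm{cut}(X_T)\ge\max_x\mathrm{cut}(x)-N^2/K$. This is the additive guarantee of the approximation schemes of \citet{AKK99} and \citet{MS08}. Here it is achieved by the final state of one annealing run of $O(N)$ updates, under a schedule that is the same for all graphs on $N$ vertices.

\end{document}
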